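# Layered Dynamic Potential Games with Constraints: A Cascade of Control Problems and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** An open-loop Nash equilibrium of a constrained dynamic potential game can be computed from one optimal control problem, whose objective does not depend on the constraints. We study how far this method reaches in deterministic, discounted, discrete-time games with continuous data and uniformly convergent payoffs. We first extend it to *layered* games: a game with $r$ layers is solved by $r$ successive control problems with explicit objectives. We then prove a converse under three nondegeneracy conditions: each player moves the state, each player can change its payoff and then restore the state, and the interactions between players persist over time. Such a game has an equilibrium under all compact shared constraints, convex or not, if and only if it is layered. Its least number of layers then equals the least number of lexicographically ordered, constraint-independent objectives, of any form, whose maximizers are always equilibria. None of the three conditions can be omitted. We apply the results to multiple access and scheduling games.

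## I. Introduction

Users of a communication system often share a resource whose condition depends on how it was used before. Their interaction is then a dynamic game, and an open-loop Nash equilibrium (NE) solves several coupled control problems at once. In a *dynamic potential game* (DPG), one multivariate optimal control problem (MOCP) can replace them all.

This reduction goes back to Dechert [2] and Slade [3], and the static theory is due to Monderer and Shapley [4]. Zazo, Valcarcel Macua, Sánchez-Fernández and Zazo [1, Theorem 1] formulated it for games with shared state and action constraints. They assume smooth data and a constraint qualification, and they obtain the objective of the MOCP from a line integral of the utilities. Prasad and Reddy [5] treated finite-horizon games with inequality constraints. Bhatt, Jia and Mehr [6] introduced weights, for decoupled dynamics. Guo and Zhang [7] characterized exact dynamic potentials through value functions, and Hosseinirad *et al.* [8] studied the linear-quadratic case.

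These works start from an exact or weighted potential. They leave open whether some other objective would serve a larger class of games. In static games it would, because an ordinal potential is enough [4], also under shared constraints [9]. Ordinal potentials are studied in [10] through improvement paths and in [11] through cross derivatives.

Our first contribution is a classification, Theorem 1. For continuous data with uniformly convergent payoffs, it extends the reduction to games whose players can be arranged in layers, with one MOCP per layer. Under the three nondegeneracy conditions of the abstract (Assumptions 2–4), it also shows that this extension is optimal in two senses:

- A game that is not layered admits compact stagewise constraints under which no NE exists, and no $\eta$-approximate NE for small $\eta$.
- A game that needs $r$ layers cannot be solved under all compact constraints by fewer than $r$ lexicographically ordered objectives that are independent of the constraints. This holds even if they are discontinuous and not additive over time.

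The closest results that we know concern cost sharing. Chen, Roughgarden and Valiant [12] and Gopalakrishnan, Marden and Wierman [13] showed that the sharing rules guaranteeing a pure NE are generalized weighted Shapley values. These rules involve an ordered partition of the players with weights, and we borrow that structure. Their counterexamples are built by choosing the resources and action sets. Here the dynamics and utilities are fixed, and only the constraints vary. Our proofs also use the four-cycle criterion of [4], reward shaping [14], the classical money pump argument, and Debreu's argument on lexicographic orders [15].

Our second contribution concerns communication games. A multiple access channel with $r$ priority classes needs exactly $r$ layers. We also revisit the two scheduling games of [1]. For one we correct the potential. The other, with constant unit gains and at least three users, is not layered.

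**Outline:** Sec. II states the problem. Sec. III contains the static tools, and Sec. IV the main theorem. Sec. V examines its assumptions. Secs. VI and VII give the applications, and Sec. VIII concludes.

## II. Problem Setting

The players form the set $\mathcal Q=\{1,\dots,Q\}$. The state set $\mathcal X\subseteq\mathbb R^S$ is open. Each action set $\mathcal U^i\subseteq\mathbb R^{A^i}$ is nonempty, open and convex, and $\mathcal U=\prod_i\mathcal U^i$. Norms are maximum norms, and inequalities between vectors are entrywise unless we call them lexicographic.

A *play* is a sequence $u=(u_t)_{t\ge0}$ in $\mathcal U$, and $u^i$ denotes the sequence of player $i$. Plays carry the product topology. A *history* is a finite initial part of a play. We fix a reference action $\bar a\in\mathcal U$ and call $u$ *finitely supported* if $u_t=\bar a$ for all large $t$.

Given $f:\mathcal X\times\mathcal U\times\mathbb N\to\mathcal X$, utilities $\pi^i$ and $0<\beta<1$, player $i$ solves

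$$
\begin{aligned}
\underset{u^i}{\text{maximize}}\quad &J^i(u)=\sum_{t=0}^\infty\beta^t\pi^i(x_t,u_t,t)\\
\text{s.t.}\quad &x_{t+1}=f(x_t,u_t,t),\quad x_0\text{ given},\quad (x_t,u_t)\in\mathcal C_t .
\end{aligned}\tag{1}
$$

The sets $\mathcal C_t$ are closed in $\mathcal X\times\mathcal U$. Equivalently, the constraints read $g(x_t,u_t,t)\le0$ with $g$ continuous. We regard $(f,\pi,\beta,x_0)$ as the game and let the constraints vary. Let $K$ be the set of feasible plays. The constraints are *compact* if $K$ is nonempty and compact.

**Definition 1.** An *improvement* by player $i$ is a passage from $u$ to a play $u'$ that differs only in the sequence of $i$ and has $J^i(u')>J^i(u)$. An *NE* is a feasible play from which no improvement leads to a feasible play.

The states are always recomputed after a deviation. We use the following assumptions.

**Assumption 1.** The functions $f$ and $\pi^i$ are continuous in the state and action, and

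$$
\varepsilon_T:=\sup_u\max_i\sum_{t\ge T}\beta^t|\pi^i(x_t,u_t,t)|\longrightarrow0\quad\text{as }T\to\infty .
$$

**Assumption 2** (each player moves the state). For all $i,x,t$ and $a^{-i}$, the map $a^i\mapsto f(x,a,t)$ is not constant on any nonempty open set.

**Assumption 3** (detours). There are a play $\hat u$ and disjoint finite time intervals $W_1,\dots,W_Q$ with the following property. With all other actions as in $\hat u$, player $i$ can vary its actions in $W_i$ along a continuous curve on which the state just after $W_i$ equals that of $\hat u$, while $J^i$ is not constant.

Assumption 1 makes each $J^i$ continuous. It replaces the differentiability and constraint qualification of [1]. Its uniform convergence requirement is not in [1], and in linear-quadratic models it calls for bounded actions and a state that does not grow too fast.

Assumptions 2 and 3, and a fourth one stated in Sec. IV, are needed only for the converse. Assumption 3 holds if $f$ is affine and each $\pi^i$ is concave in $(x,a^i)$ and strictly concave in $a^i$. Indeed, over $S+1$ stages some nonzero variation of the actions of $i$ leaves the final state unchanged, and $J^i$ is strictly concave along it.

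## III. Static Potential Games and Layers

Consider payoffs $h^i$ on a product $\prod_i\Sigma^i$ of arbitrary nonempty sets. For $w\in\mathbb R^Q$, a function $P$ is a *$w$-potential* if, for every $i$, the difference $w^ih^i-P$ does not depend on $\sigma^i$.

The *gain vector* of a path of unilateral moves has as its $i$-th entry the total change of $h^i$ over the moves made by $i$. An *$\{i,j\}$-rectangle* is a closed path on which $i$ moves, $j$ moves, $i$ moves back and $j$ moves back. If its corners are $\sigma_1,\dots,\sigma_4$ in this order, its gain vector is

$$
c=-(\Delta h^i)e_i+(\Delta h^j)e_j,\qquad \Delta h=h(\sigma_1)-h(\sigma_2)+h(\sigma_3)-h(\sigma_4),\tag{2}
$$

where $e_i$ is the $i$-th unit vector. The reversed rectangle has gain vector $-c$. For $I\subseteq\mathcal Q$, let $L_I\subseteq\mathbb R^I\subseteq\mathbb R^Q$ be the span of the gain vectors of all rectangles whose two movers lie in $I$. We recall two known results.

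**Lemma 1.**

1. A $w$-potential exists if and only if $w\perp L_{\mathcal Q}$. The one that vanishes at a given profile $\bar\sigma$ is
$$
P(\sigma)=\sum_iw^i\big[h^i(\sigma^{[i]})-h^i(\sigma^{[i-1]})\big],\qquad \sigma^{[i]}=(\sigma^1,\dots,\sigma^i,\bar\sigma^{i+1},\dots,\bar\sigma^Q).\tag{3}
$$
2. For every subspace $L\subseteq\mathbb R^n$ there are nonnegative vectors $v\in L$ and $w\in L^\perp$ with $v+w>0$.

*Proof.* The criterion in part 1 is [4, Theorem 2.8] for the payoffs $w^ih^i$, and (3) follows by telescoping. Part 2 is Tucker's theorem [16]. ∎

**Definition 2.** A game is *layered, with $r$ layers,* if there are an ordered partition $\mathcal Q_1,\dots,\mathcal Q_r$ of the players and weights $w>0$ such that, on every $\{i,j\}$-rectangle,

- $w^i\Delta h^i=w^j\Delta h^j$ when $i$ and $j$ are in the same layer;
- $\Delta h^i=0$ when $j$ is in a later layer than $i$.

Write $I_k=\mathcal Q_k\cup\dots\cup\mathcal Q_r$, and let $w_k$ equal $w$ on $\mathcal Q_k$ and zero elsewhere. By (2), the definition says that $w_k\perp L_{I_k}$ for every $k$. The games with one layer are the weighted potential games.

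A game is not layered if, for some nonempty $I$, the space $L_I$ contains a vector that is positive on $I$. Indeed, if $\mathcal Q_k$ were the first layer to meet $I$, this vector would lie in $L_{I_k}$ and would not be orthogonal to $w_k$.

Layers can be found by *peeling*. Start with $I_1=\mathcal Q$. Given $I_k\ne\emptyset$, apply Lemma 1.2 to $L_{I_k}\subseteq\mathbb R^{I_k}$. The resulting vectors $v_k$ and $w_k$ are orthogonal, so their supports partition $I_k$. If $w_k=0$, the peeling *stalls*, and $v_k$ is positive on $I_k$. Otherwise put

$$
\mathcal Q_k=\operatorname{supp}w_k,\qquad I_{k+1}=\operatorname{supp}v_k .\tag{4}
$$

A peeling that does not stall ends after $d\le Q$ steps and exhibits $d$ layers.

The next lemma is the key tool. It turns net gains along a closed path into a gain at every single move. The reserve of money that it needs does not depend on the length of the path.

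**Lemma 2.** Suppose that $|h^i|\le M$ for all $i$, with $M>0$, and let $\mu=(8Q+18)M$. Consider the *money extension*, in which player $i$ chooses $(m^i,\sigma^i)\in[-\mu,\mu]\times\Sigma^i$ and receives $m^i+h^i(\sigma)$.

Fix a nonempty $I\subseteq\mathcal Q$ and a profile $\sigma$. Let $v\ge0$ be a linear combination of gain vectors of rectangles whose movers lie in $I$ and on which the players outside $I$ play as in $\sigma$. Let $m,m'\in[-\mu/2,\mu/2]^Q$ agree outside $I$, with $m'-m+v$ positive on $I$. Then a nonempty finite sequence of improvements leads from $(m,\sigma)$ to $(m',\sigma)$.

*Proof.* Only the players in $I$ will move, so we restrict all vectors to $I$. After reversing rectangles if necessary, write $v=\sum_{l=1}^n\lambda_lc_l$ with $n\le Q$ and $\lambda_l\ge0$.

By Dirichlet's simultaneous approximation theorem, there are integers $p\ge1$ and $n_l\ge0$ with all $|p\lambda_l-n_l|$ as small as we wish. Since $pv\ge v$, we can arrange that

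$$
b:=m'-m+G>0,\qquad\text{where } G=\sum_ln_lc_l .
$$

Define *loop $l$* as follows. Go from $\sigma$ to the first corner of rectangle $l$, one player at a time. Traverse the rectangle, and then undo the initial moves in reverse order. This loop has gain vector $c_l$, with $\|c_l\|\le4M$. Each player moves at most four times in it, so every initial part of it has a gain vector of norm at most $8M$.

Choose an integer $N$ that is at least $\|b\|/M$ and at least every $n_l$. In round $k=1,\dots,N$, run each loop $l$ exactly

$$
\lfloor kn_l/N\rfloor-\lfloor(k-1)n_l/N\rfloor\in\{0,1\}
$$

times. Then let every player in $I$ make an idle move, which leaves $\sigma$ unchanged.

In each round, split $b^i/N$ into equal positive *bonuses*, one for each move of $i$. When a move of $i$ changes $h^i$ by $\gamma$, let it also change $m^i$ by the bonus minus $\gamma$. Every move then raises the mover's payoff by its bonus. The final money vector is $m+b-G=m'$.

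It remains to check that the money stays in range. Consider any moment of round $k$, and put $\theta=(k-1)/N$. The number of completed runs of loop $l$ is within $1$ of $\theta n_l$. Hence the accumulated gains are within $4QM+8M$ of $\theta G$. The accumulated bonuses are within $M$ of $\theta b$. So the money vector is within $(4Q+9)M=\mu/2$ of $m+\theta(m'-m)$, which lies in $[-\mu/2,\mu/2]^I$. ∎

We also need an iterated form of Debreu's argument [15].

**Lemma 3.** If $\delta>0$ and $r<d$, no map $F:[0,\delta]^d\to\mathbb R^r$ is strictly increasing for the lexicographic orders.

*Proof.* We use induction on $r$. The case $r=0$ is clear. For $r\ge1$, the first component $F_1$ is nondecreasing. The uncountably many intervals $[F_1(s,0,\dots,0),F_1(s,\delta,\dots,\delta)]$ have disjoint interiors, so one of them is a point. For that $s$, the other $r-1$ components form a strictly increasing map on $[0,\delta]^{d-1}$, a contradiction. ∎

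## IV. Layered Dynamic Potential Games with Constraints

We now apply these notions to the payoffs $J^i$ on the set of all plays.

**Definition 3.** Game (1) is a *layered DPG* if the payoffs $J^i$ form a layered game.

We first show that potentials are always objectives of an MOCP, and that their existence is a stagewise property. Suppose that some play visits $x$ at time $t$. Let $V^i(x,t)$ be the utility of $i$ from then on, discounted to time $t$, when all players use $\bar a$ forever. Define

$$
q^i(x,a,t)=\pi^i(x,a,t)+\beta V^i(f(x,a,t),t+1)-V^i(x,t),\tag{5}
$$

$$
\Pi_w(x,a,t)=\sum_iw^i\big[q^i(x,a^{[i]},t)-q^i(x,a^{[i-1]},t)\big],\tag{6}
$$

where $a^{[i]}$ is formed as in (3) with base point $\bar a$. Equation (5) is reward shaping [14] with the function $V^i$.

**Lemma 4.** Under Assumption 1, the following are equivalent for $w\in\mathbb R^Q$.

1. $w\perp L_{\mathcal Q}$.
2. For all $i$ and $t$, the quantity $(w^iq^i-\Pi_w)(x_t,u_t,t)$, as a function of the play, does not depend on the sequence $u^i$.
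3. The series $\sum_t\beta^t\Pi_w(x_t,u_t,t)$ converges to a continuous $w$-potential.

*Proof.* Let $u|_T$ follow $u$ before time $T$ and $\bar a$ afterwards. By (5),

$$
J^i(u|_{t+1})-J^i(u|_t)=\beta^tq^i(x_t,u_t,t).\tag{7}
$$

Assume 1. Let $P$ be the potential (3) based at the constant play $\bar a$. It is continuous. Put $p_t=P(u|_{t+1})-P(u|_t)$. Since $w^iJ^i-P$ does not depend on $u^i$, (7) shows that $\beta^tw^iq^i-p_t$ does not either.

In particular, for a fixed history before $t$, the function $\beta^{-t}p_t$ of $u_t$ is a $w$-potential of the static game $q(x_t,\cdot,t)$. It vanishes at $\bar a$, so it equals $\Pi_w$ by (3). This proves 2. It also proves 3, because $\sum_{t<T}p_t=P(u|_T)\to P(u)$.

Assume 2. By (7), $\sum_{t<T}\beta^t\Pi_w$ is a $w$-potential for the payoffs $J^i(u|_T)$. Hence $w$ is orthogonal to the gain vector of every truncated rectangle. Letting $T\to\infty$ gives 1. Finally, 3 implies 1 by Lemma 1.1. ∎

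Condition 2 is a necessary and sufficient counterpart of the separability condition in [1, Lemma 3]. It uses $q^i$ in place of $\pi^i$, and it accounts for the influence of a player through the state.

For a layered DPG, the *cascade* performs the following for $k=1,\dots,r$. Substitute the frozen sequences of $\mathcal Q_1,\dots,\mathcal Q_{k-1}$ into (1). This leaves a game of the same form among the players in $I_k$. Let $\Pi_k$ be its function (6) with weights $w_k$. Solve the MOCP

$$
\begin{aligned}
\underset{(u^i)_{i\in I_k}}{\text{maximize}}\quad&P_k=\sum_{t=0}^\infty\beta^t\Pi_k(x_t,u_t,t)\\
\text{s.t.}\quad&x_{t+1}=f(x_t,u_t,t),\quad x_0\text{ given},\quad(x_t,u_t)\in\mathcal C_t ,
\end{aligned}\tag{8}
$$

and freeze the sequences of $\mathcal Q_k$ at a solution.

We compare the cascade with the following much wider class of methods.

**Definition 4.** A *selector of length $r$* is a map $P$ from plays to $\mathbb R^r$ such that, for all compact constraints, every lexicographic maximizer of $P$ on $K$ is an NE.

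A selector need not be continuous, measurable or additive over time. Like the potential in [1], it must not depend on the constraints. Without this requirement, any NE could be singled out by its indicator function.

**Assumption 4** (persistence). For every history $H$ and every pair $i\ne j$, the gain vector of each $\{i,j\}$-rectangle is a limit of real multiples of gain vectors of $\{i,j\}$-rectangles whose four corners begin with $H$.

Suppose that $f$ and $\pi$ are stationary or periodic in $t$. Delaying a rectangle by a multiple $T$ of the period multiplies its gain vector by $\beta^T$ and replaces $x_0$ by $x_T$. So Assumption 4 holds in each of these cases:

- The gain vectors do not depend on the starting state. This is so when $f$ is affine and the $\pi^i$ are quadratic. It is also so when $f$ and the $\pi^i$ are each a linear function of the state plus a function of the actions.
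- The utilities are bounded, and every history can be continued to states arbitrarily near $x_0$ at multiples of the period.

Two more lemmas prepare the converse. The first places all the interactions of the game around one play, after any prescribed history.

**Lemma 5.** Under Assumptions 1 and 4, every history $H$ extends to a finitely supported play $\sigma$ with the following property. Each $L_{\{i,j\}}$ is spanned by gain vectors of $\{i,j\}$-rectangles that have $\sigma$ as a corner, and whose corners are finitely supported and begin with $H$.

*Proof.* Choose for each $L_{\{i,j\}}$ a basis of gain vectors of $\{i,j\}$-rectangles, and list all these vectors as $c_1,\dots,c_n$. Choose $\delta>0$ so that the bases remain bases when each vector moves by less than $2\delta$ within its space.

Put $H_0=H$. Given $H_{l-1}$, Assumption 4 provides a scalar $\lambda_l$ and a rectangle $R_l$ for the pair of $c_l$, with corners beginning with $H_{l-1}$, whose gain vector satisfies $\|\lambda_lc(R_l)-c_l\|<\delta$. Choose $T_l$ greater than the length of $H_{l-1}$ with $8|\lambda_l|\varepsilon_{T_l}<\delta$. Let $H_l$ consist of the first $T_l$ stages of the first corner of $R_l$.

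Let $\sigma$ be $H_n$ followed by $\bar a$. In all four corners of $R_l$, replace the actions from time $T_l$ on by those of $\sigma$. The result is a rectangle with first corner $\sigma$. Each payoff changes by at most $2\varepsilon_{T_l}$, so the gain vector changes by at most $8\varepsilon_{T_l}$. Thus $\lambda_l$ times the new gain vector is within $2\delta$ of $c_l$. ∎

The second lemma shows that stagewise constraints can isolate improvements.

**Lemma 6.** Let Assumptions 1 and 2 hold.

1. Every selector increases strictly, in the lexicographic order, along every improvement.
2. Suppose that there is a cycle of improvements among finitely supported plays. Then there are compact constraints and $\eta>0$ such that, from every feasible play, some player gains at least $\eta$ by a feasible deviation. The feasible set can be taken to be a finite union of tubes $\{u:\sup_t\|u_t-u^{(k)}_t\|\le\rho\}$ with $\rho>0$.

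*Proof.* By Assumption 2 and continuity, the actions $a^i$ for which $f(x,a,t)$ avoids a given point form an open dense set.

1) Let $u\to u'$ be an improvement by $i$. The segment between these plays contains a play $z$ with $J^i(u)<J^i(z)<J^i(u')$. Perturb $z^i_0,z^i_1,\dots$ in turn, so that at every time $t\ge1$ the state of $z$ differs from the states of $u$ and $u'$. Uniformly small perturbations preserve the two inequalities.

Let $\mathcal C_t$ consist of the state-action pairs of $u$ and $z$ at time $t$. After time $0$ the state determines which of the two plays must be followed, so $K=\{u,z\}$. The play $u$ is not an NE, so it is not a maximizer. Hence $P(z)$ exceeds $P(u)$. In the same way, $P(u')$ exceeds $P(z)$.

2) Take a cycle of distinct plays $u^{(1)},\dots,u^{(n)}$, all equal to $\bar a$ from some time $T$ on. Regard the distinct sequences used by each player as independent variables. Small perturbations of these variables preserve the cycle.

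For $k\ne l$, some player uses different variables in $u^{(k)}$ and $u^{(l)}$. Its stage-$t$ entry in $u^{(k)}$ moves $x^{(k)}_{t+1}$ and does not move $x^{(l)}_{t+1}$. So, with the earlier stages fixed, the stage-$t$ entries that give $x^{(k)}_{t+1}\ne x^{(l)}_{t+1}$ form an open dense set. Perturbing stages $0,\dots,T-1$ in turn, we make the $n$ states distinct at each time $1\le t\le T$.

Let $3\eta$ be the least gain in the perturbed cycle, and let $B$ denote a closed ball. Choose $\delta>0$ so that the balls $B(x^{(k)}_t,\delta)$, $t\le T$, lie in $\mathcal X$ and are disjoint for each $t\ge1$. Choose $\rho>0$ so that the tubes consist of plays, and so that on tube $k$ the states up to time $T$ are within $\delta$, and the payoffs within $\eta$, of those of $u^{(k)}$. Put

$$
\mathcal C_t=\bigcup_kB(x^{(k)}_t,\delta)\times B(u^{(k)}_t,\rho)\quad(t<T),\qquad \mathcal C_t=\mathcal X\times B(\bar a,\rho)\quad(t\ge T).
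$$

Every tube is feasible. Conversely, a feasible play has $u_0\in B(u_0^{(k)},\rho)$ for some $k$, and induction on $t$ shows that it stays in tube $k$. So $K$ is the union of the tubes, which is compact.

From any play in tube $k$, let the mover at step $k$ of the cycle switch to its sequence in the next play of the cycle. The result lies in the next tube, and the mover gains at least $\eta$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold.*

1. *Suppose that the game is a layered DPG with $r$ layers. Under any constraints, every output of the cascade is an NE. Under compact constraints, all $r$ problems (8) have solutions. Their objectives form a selector of length $r$.*

*Let Assumptions 2–4 hold as well.*

2. *If the game has a selector of length $r$, then it is a layered DPG with at most $r$ layers.*
3. *If the game is not a layered DPG, then there are compact constraints and $\eta>0$ such that, from every feasible play, some player gains at least $\eta$ by a feasible deviation.*

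Thus, under Assumptions 1–4, an NE exists for all compact constraints exactly when the game is layered. The least length of a selector is then the least number of layers. In particular, an ordinal potential is a selector of length one, so it exists only if a weighted potential does.

The case $r=1$, $w=(1,\dots,1)$ of part 1 is the reduction of [1]. Under Assumption 1, it covers the separable games of [1, Lemma 3] in which no player can affect the state components outside its own set. Sec. VII shows that a proviso of this kind is needed.

*Proof.* There are five steps. The first two prove part 1. The third finds a money extension inside the dynamic game. The last two use it to prove parts 3 and 2.

*First, the cascade yields an NE.* The game at step $k$ satisfies Assumption 1, and its rectangles have gain vectors in $L_{I_k}$. By Lemma 4, $P_k$ is a continuous $w_k$-potential of that game. Since $w_k$ vanishes on the later layers, $P_k$ does not depend on their sequences.

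The final play $u^\star$ is feasible at step $k$ and agrees on $\mathcal Q_k$ with the solution chosen there. So $u^\star$ also solves step $k$. A feasible improvement from $u^\star$ by a player $i\in\mathcal Q_k$ would stay feasible at step $k$ and raise $P_k$, because $w^i>0$. Hence $u^\star$ is an NE.

If $K$ is nonempty and compact, the feasible set at each later step is a closed slice of $K$ containing the previous solution. Every maximum is then attained.

*Second, the objectives form a selector.* Define $P_k(u)$ for any play by taking the frozen sequences from $u$. An improvement by $i\in\mathcal Q_k$ leaves $P_1,\dots,P_{k-1}$ unchanged and raises $P_k$. So every lexicographic maximizer of $(P_1,\dots,P_r)$ on $K$ is an NE.

*Third, detours supply money.* Along the curve of player $i$ in Assumption 3, the payoff $J^i$ takes every value in some interval $[\nu^i-\mu,\nu^i+\mu]$. We take the same $\mu>0$ for all players. For each $m^i\in[-\mu,\mu]$, choose a point of the curve with value $\nu^i+m^i$.

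Put $M=\mu/(8Q+18)$. Choose $T$ later than all the $W_i$, with $\varepsilon_T\le M$. Let $H$ consist of the first $T$ stages of $\hat u$.

For a finitely supported continuation $\sigma$ from time $T$ on, define the play $u(m,\sigma)$ as follows. Before $T$ it follows $H$, except that each player $i$ uses in $W_i$ the point chosen for $m^i$. From $T$ on it follows $\sigma$. Each detour restores the state, so the intervals $W_i$ contribute separately and $x_T$ does not depend on $m$. Therefore

$$
J^i(u(m,\sigma))=m^i+h^i(\sigma)+\varphi^i(m^{-i}),\qquad h^i(\sigma)=\sum_{t\ge T}\beta^t\pi^i(x_t,u_t,t),\tag{9}
$$

for some functions $\varphi^i$, and $|h^i|\le M$.

The sequence of $i$ in $u(m,\sigma)$ depends only on $(m^i,\sigma^i)$. So every improvement in the money extension of $h$ is an improvement in the dynamic game.

Now let $\sigma$ be the continuation of $H$ given by Lemma 5. For every $I$, the space $L_I$ is the sum of the $L_{\{i,j\}}$ with $i,j\in I$. It is therefore spanned by gain vectors of rectangles of $h$ with movers in $I$ and a corner at $\sigma$. Hence Lemma 2 applies to every nonnegative $v\in L_I$.

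*Fourth, a stalled peeling gives nonexistence.* Suppose that the peeling of the payoffs $J^i$ stalls at $I_k$, as it must if the game is not layered. Lemma 2 with $I=I_k$, $v=v_k$ and $m=m'=0$ gives a cycle of improvements among finitely supported plays. Lemma 6.2 then proves part 3.

*Fifth, we count the layers.* Let $P$ be a selector of length $r$. By Lemma 6.1 there is no improvement cycle. By the fourth step the peeling does not stall, so it yields some number $d$ of layers.

For $s\in[0,\mu/2]^d$, define $m(s)$ by $m^i(s)=s_k$ for $i\in\mathcal Q_k$. Let $s$ precede $s'$ lexicographically, with first difference at index $k$. Then $m(s')-m(s)$ vanishes outside $I_k$ and is positive on $\mathcal Q_k$. By (4), $v_k$ is positive on the rest of $I_k$. So $m(s')-m(s)+\lambda v_k$ is positive on $I_k$ for large $\lambda$.

By Lemma 2, improvements lead from $u(m(s),\sigma)$ to $u(m(s'),\sigma)$. By Lemma 6.1, the map $s\mapsto P(u(m(s),\sigma))$ is strictly increasing for the lexicographic orders. Lemma 3 gives $d\le r$, which proves part 2. ∎

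## V. Role of the Assumptions: Counterexamples and Variants

### A. None of Assumptions 2–4 can be omitted

Each game below has two players, with actions $a_t$ and $b_t$. Each satisfies Assumption 1 and the two assumptions not named in its heading. Each has a continuous selector of length one, and hence an NE under all compact constraints. Yet $L_{\mathcal Q}$ contains a positive vector, so the game is not layered.

*Without Assumption 2.* Let $f$ be constant, let $a_t,b_t\in(0,1)$, and put $\pi^1=e^{a+b}$, $\pi^2=-e^{-a-b}$. The constraints decouple over time, so $\sum_t\beta^t(a_t+b_t)$ is a selector. A rectangle that raises both actions at one stage has $\Delta J^1>0>\Delta J^2$. Its reverse has a positive gain vector.

*Without Assumption 3.* Let $a_t,b_t\in(1,2)^2$, and let the state consist of the partial sums of $y=\sum_t\beta^ta_t$ and $z=\sum_t\beta^tb_t$. Define $\beta^t\pi^i$ by successive differences, so that $J^1=y_1z_2$ and $J^2=y_2z_1$, where subscripts denote coordinates. Then $y_1+z_1$ rises along every improvement. The gain vectors $(-\delta y_1\,\delta z_2,\ \delta y_2\,\delta z_1)$ take every direction after every history.

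*Without Assumption 4.* Let $a_t,b_t\in(1,2)$, and let the state record the initial and the latest actions. Put $\pi^1=b_0a_t$ and $\pi^2=a_0b_t$. Then $\sum_t\beta^t(a_t+b_t)$ rises along every improvement. Any two consecutive stages after time $0$ provide a detour. The rectangles in $(a_1,b_0)$ and in $(a_0,b_1)$ show that $L_{\mathcal Q}=\mathbb R^2$.

### B. Linear constraints and analytic games

The constraints in Lemma 6 are not convex. In smooth games, however, the bound on selectors already follows from linear constraints, provided that these may couple different stages.

**Theorem 2.** *Let Assumptions 1, 3 and 4 hold, with $C^1$ curves in Assumption 3. Suppose that, for every $T$, each $J^i$ is $C^1$ on the plays that equal $\bar a$ from time $T$ on. Let $P$ map plays to $\mathbb R^r$. Suppose that, whenever $K$ is a segment between finitely supported plays, $P$ has lexicographic maximizers on $K$ and all of them are NE. Then the game is a layered DPG with at most $r$ layers.*

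*Proof.* In the third step above, restrict each curve to an arc on which $J^i$ has nonzero derivative. The chosen point is then a $C^1$ function of $m^i$.

Carry out each move of Lemma 2 gradually. The mover changes $\sigma^i$ along a straight line, and adjusts its money so that it collects the bonus at a constant rate. The estimates in Lemma 2 also hold during a move, so the money stays in range. This gives a $C^1$ arc in a finite-dimensional space, along which the mover's payoff has a constant positive derivative.

By uniform continuity, that payoff increases strictly along every chord of a sufficiently fine inscribed polygon. If $K$ is such a chord, its only NE is its endpoint, so $P$ is larger there than at the starting point. Thus $P$ increases along all the moves of Lemma 2. This is the only property of $P$ used in the fifth step. ∎

For a single objective, persistence can be replaced by analyticity. The *generic rank* of an analytic Jacobian is its maximum rank.

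**Theorem 3.** *Let $\mathcal X$ be connected, and let $f$, $\pi^i$ and $V^i$ be stationary and real analytic. Let Assumption 1 hold from every initial state, and let Assumption 2 hold. Suppose that:*

- *the Jacobian of $f$ with respect to $(x,a)$ has generic rank $S$;*
- *for each $i$ there is $n_i$ such that $\big(x_{n_i},\sum_{t<n_i}\beta^t\pi^i\big)$ has a larger generic rank than $x_{n_i}$, where the Jacobians are taken in $u^i_0,\dots,u^i_{n_i-1}$ and their ranks are maximized over $x_0$ and all actions.*

*Then, for almost every $x_0$, the game has a selector of length one if and only if it is a layered DPG with one layer.*

*Proof.* Sufficiency is Theorem 1.1. For necessity, recall that a nonzero analytic function on a connected open set vanishes only on a null set. Hence $f$ is a submersion almost everywhere, and its preimages of null sets are null. By induction and Fubini's theorem, each map $(x_0,u_0,\dots,u_{t-1})\mapsto x_t$ also has this last property.

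Where both ranks in the second hypothesis are maximal, the constant rank theorem gives a detour for $i$. So, with $T_0=\sum_in_i$, consecutive intervals of lengths $n_1,\dots,n_Q$ satisfy Assumption 3 for almost every $(x_0,\hat u_0,\dots,\hat u_{T_0-1})$.

Let $L(x)$ denote $L_{\mathcal Q}$ for the game started at $x$. By continuity it is spanned by gain vectors of finitely supported rectangles, and these are analytic in $x$. So $\dim L(x)$ is maximal outside a null set. By Fubini's theorem, for almost every $x_0$ we can choose the detours so that, for every $T>T_0$, some continuation reaches a state $x_T$ at which this dimension is maximal.

Use such a continuation in the third step of Theorem 1. Stationarity gives $L(x_T)\subseteq L(x_0)$, so these spaces are equal. Hence Lemma 2 applies, with $I=\mathcal Q$ and any $\sigma$, to every nonnegative $v\in L(x_0)$.

Suppose that the game is not layered with one layer. Lemma 1.2 then gives such a $v$ with some $v^j>0$. For $s\in[0,\mu/4]^2$, put $m(s)=s_1(1,\dots,1)+s_2e_j$. If $s_1<s_1'$, Lemma 2 with a large multiple of $v$ gives improvements from $u(m(s),\sigma)$ to $u(m(s'),\sigma)$. If $s_1=s_1'$ and $s_2<s_2'$, player $j$ improves directly. By Lemmas 6.1 and 3, there is no selector of length one. ∎

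## VI. Multiple Access with Priority Classes: One Control Problem per Class

### A. The game and its cascade

Consider the uplink of [1, Sec. VII]. User $i$ has power $u_t^i$, channel power gain $\gamma_i>0$, battery level $x^i_{t+1}=x^i_t-\delta u^i_t$ with $\delta>0$, and utility $\pi^i=R^i+\alpha x^i$.

We divide the users into nonempty classes $\mathcal Q_1,\dots,\mathcal Q_r$. The receiver decodes and cancels class $r$ first, then class $r-1$, and so on. A user $i\in\mathcal Q_k$ obtains the rate

$$
R^i=\log N_k-\log(N_k-\gamma_iu^i),\qquad N_k=1+\sum_{j\in\mathcal Q_1\cup\dots\cup\mathcal Q_k}\gamma_ju^j .\tag{10}
$$

Here and in Sec. VII we take $\mathcal X=\mathbb R^Q$. Each $\mathcal U^i$ is a bounded open interval containing $[0,P_{\max}]$, chosen so that the arguments of the logarithms exceed $1/2$. The states grow at most linearly, so Assumption 1 holds. Assumption 2 is clear, and Assumptions 3 and 4 follow from the criteria given after their statements.

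On a rectangle with mover $i\in\mathcal Q_k$, only $\sum_t\beta^t\log N_k$ contributes to $\Delta J^i$. So the classes are layers with unit weights. Up to an additive constant, the objective at step $k$ is

$$
\sum_{t=0}^\infty\beta^t\Big(\log N_k(u_t)+\alpha\sum_{i\in\mathcal Q_k}x^i_t\Big).
$$

The cascade gives an NE under any compact constraints, including constraints that couple different classes.

If $j$ is in a later class than $i$, some $\{i,j\}$-rectangle has $\Delta J^i=0\ne\Delta J^j$. Every layering must therefore put $i$ strictly before $j$. By Theorem 1.2, no selector has length less than $r$. Thus for $r\ge2$ no single constraint-independent objective solves this game under all compact constraints.

### B. Unequal discount factors

Now take two users in one class, with discount factors $\beta_1\ne\beta_2$ in $(0,1)$. This fits (1) if $\pi^i$ is multiplied by $(\beta_i/\beta)^t$, and Assumptions 1–3 still hold.

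A rectangle has gain vector $\sum_tD_t\,(-\beta_1^t,\beta_2^t)$, where $D_t=\Delta\log N_1(u_t)$. Two consecutive $D_t$ can take any small values independently. Hence every direction occurs after every history, so Assumption 4 holds and $L_{\mathcal Q}=\mathbb R^2$. By Theorem 1.3, some compact constraints leave no NE. The common discount factor is therefore essential to the reduction in this game.

## VII. Scheduling: Coupled State Transitions

In the scheduling games of [1, Sec. VIII], the rates are given by (10) with a single class. The power of each user affects the states of the others.

### A. Proportional fair scheduling

Here $\pi^i=x^i$ and $x^i_{t+1}=(1-\theta_t)x^i_t+\theta_tR^i_t$, with averaging weights $\theta_t\in(0,1]$. Hence $J^i$ is a constant plus $\sum_t\kappa_tR^i_t$, where the $\kappa_t>0$ are the same for all users. Under the constraints $0\le u_t^i\le P_{\max}$, full power is strictly dominant and is the only NE.

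The potential proposed in [1] is $\sum_ix^i$, whose MOCP maximizes the sum rate at each stage. Take two users, unit gains and $P_{\max}=5$. Full power gives the sum rate $\log(121/36)$, whereas one user alone obtains $\log6$. So the solution of that MOCP is not an NE of (1). The separability test of [1] misses the influence of each user on the other's state.

Lemma 4 gives a valid objective. With $\bar a=0$ we have $\beta^tq^i=\kappa_tR^i_t$. With unit weights, (6) gives $\beta^t\Pi_w=\kappa_t\log N_1(u_t)$, and condition 2 holds by (10). So the game has one layer, with objective $\sum_t\kappa_t\log N_1(u_t)$.

### B. Equal rate scheduling

Here $x_0=0$, $x^i_{t+1}=x^i_t+R^i_t$, and

$$
\pi^i=(1-\alpha)R^i-\alpha\sum_{j\ne i}(x^i-x^j)^2,\qquad0<\alpha<1 .
$$

Take constant unit gains and $Q\ge3$. Assumptions 1 and 2 hold as before. For a detour, let the others be silent while user $i$ splits a fixed total rate between two stages. Its payoff is strictly concave in the first share. After any history, the users can transmit one at a time until all state components are equal. The game from such a state has the same payoffs as the game from $0$, so Assumption 4 holds.

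Consider the rectangle on which users 1 and 2 raise their initial powers from $0$ to $a>0$ and $b>0$, with all other powers zero. Put

$$
A=\log(1+a),\quad B=\log(1+b),\quad D=A+B-\log(1+a+b)>0,\quad\kappa=\frac{\alpha\beta}{1-\beta}.
$$

At the corner $(a,b)$, the state from time $1$ on is $(A-D,B-D,0,\dots,0)$. It follows that

$$
\Delta J^1=-(1-\alpha)D+2\kappa AB+\kappa(Q-2)(2AD-D^2),
$$

and $\Delta J^2$ is obtained by exchanging $A$ and $B$. From the gain vector of this rectangle, subtract that of the rectangle with $a$ and $b$ exchanged. The result is

$$
2\kappa(Q-2)D(B-A)\,(e_1+e_2)\in L_{\{1,2\}} .
$$

For $b>a$ this vector is positive on $\{1,2\}$, so the game is not layered. Although [1] treats it as a DPG, Theorem 1 shows that it has no selector of any length, and that some compact constraints leave it without an NE. We make no claim about existence under the power limits alone.

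## VIII. Conclusions

For continuous games with uniformly convergent payoffs, the reduction of a constrained dynamic game to optimal control extends to layered games, with one explicit MOCP per layer. When each player moves the state, has a detour, and interacts persistently with the others, the extension cannot be improved. The layered games are then the only ones with an NE under all compact constraints, and no selector is shorter than the least number of layers.

These results concern pure open-loop equilibria and objectives that do not depend on the constraints. The nonexistence result uses nonconvex constraints. We have not characterized the games that have an NE under all convex constraints.

## References

[1] S. Zazo, S. Valcarcel Macua, M. Sánchez-Fernández and J. Zazo, "Dynamic potential games with constraints: Fundamentals and applications in communications," *IEEE Trans. Signal Process.*, vol. 64, 2016. arXiv:1509.01313.

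[2] W. D. Dechert, "Optimal control problems from second-order difference equations," *J. Econ. Theory*, vol. 19, 1978.

[3] M. E. Slade, "What does an oligopoly maximize?" *J. Ind. Econ.*, vol. 42, 1994.

[4] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[5] A. Prasad and P. V. Reddy, "Open-loop potential difference games with inequality constraints," arXiv:2011.01674.

[6] M. Bhatt, Y. Jia and N. Mehr, "Strategic decision-making in multi-agent domains: A weighted constrained potential dynamic game approach," arXiv:2308.05876.

[7] X. Guo and Y. Zhang, "Towards an analytical framework for dynamic potential games," arXiv:2310.02259.

[8] S. Hosseinirad, G. Salizzoni, A. Alian Porzani and M. Kamgarpour, "On linear quadratic potential games," arXiv:2305.13476.

[9] F. Facchinei, V. Piccialli and M. Sciandrone, "Decomposition algorithms for generalized potential games," *Comput. Optim. Appl.*, vol. 50, 2011.

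[10] M. Voorneveld and H. Norde, "A characterization of ordinal potential games," *Games Econ. Behav.*, vol. 19, 1997.

[11] C. Ewerhart, "Ordinal potentials in smooth games," *Econ. Theory*, vol. 70, 2020.

[12] H.-L. Chen, T. Roughgarden and G. Valiant, "Designing network protocols for good equilibria," *SIAM J. Comput.*, vol. 39, 2010.

[13] R. Gopalakrishnan, J. R. Marden and A. Wierman, "Potential games are necessary to ensure pure Nash equilibria in cost sharing games," *Math. Oper. Res.*, vol. 39, 2014.

[14] A. Y. Ng, D. Harada and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

[15] G. Debreu, "Representation of a preference ordering by a numerical function," in *Decision Processes*, Wiley, 1954.

[16] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, Princeton Univ. Press, 1956.
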